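# SHARP PERFORMANCE BOUNDS FOR APPROXIMATE VALUE ITERATION WITH AVERAGERS IN SMOOTH DISCOUNTED MODELS ON THE TORUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, the smallest worst-case loss of the approximate value iteration algorithm over all averagers (Markov approximation operators) of rank at most $N$. The models have the $d$-dimensional torus as state space, compact action sets, rewards in $[0,1]$ and effective horizon $H=(1-\alpha)^{-1}\ge2$. Their data have bounded second derivatives in the present state, and their transition densities have Hölder smoothness $s>0$ in the next state, with a fixed and sufficiently large bound on these norms. No mixing is assumed. The optimal loss has order
$$\min\{H,\;N^{-2/d}H^{\gamma}\},\qquad \gamma=1+\frac{2}{2+\min\{s,3\}} .$$
Thus the usual factor $H^2$ can be lowered to $H^{7/5}$ when $s\geq 3$, and no further, even for infinitely differentiable data. A soft state aggregation attains this order. For averagers that read a function only at $N$ points, such as multilinear interpolation, the optimal order is $\min\{H,N^{-2/d}H^2\}$ for every $s$.

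*2020 Mathematics Subject Classification.* Primary: 90C40, 90C59; Secondary: 41A36, 93E20.

*Key words and phrases.* Markov decision processes, approximate value iteration, averagers, saturation, lower bounds.

## 1. Introduction

Value iteration on a continuous state space requires a finite description of each iterate. The approximate value iteration (AVI) algorithm obtains one by alternating the dynamic programming operator $T$ with an approximation operator $L$ of finite rank. Gordon [7] observed that the algorithm is stable when $L$ acts by averaging.

Vega-Amaya and López-Borbón [19] developed this into a perturbation theory on Borel spaces, which they extended to average costs in [20]. An averager is a transition probability, so AVI is exact value iteration for a model in which the transition law $Q$ is replaced by $QL$. For rewards in $[0,1]$, their Theorem 4.1 bounds the limiting loss of the resulting policy by
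$$2\alpha H^2\sup_{x,a}\|Q(\cdot|x,a)-QL(\cdot|x,a)\|_{TV},\qquad H:=(1-\alpha)^{-1}.\tag{1}$$
This bound leaves three questions:

(I) How small can the loss be made with an averager of rank $N$?

(II) Is the factor $H^2$ necessary when the data are smooth?

(III) Is linear interpolation, the scheme used in [19], as good as any other averager?

The present work answers them for models on the $d$-dimensional torus whose data have two bounded derivatives in the present state and whose densities have smoothness $s$ in the next state. The averager is chosen for the whole class of models, and it is judged by its worst-case loss. The optimal loss has order $\min\{H,N^{-2/d}H^\gamma\}$. The power of $N$ does not depend on $s$. The exponent $\gamma$ decreases from $2$ to $7/5$ as $s$ increases from $0$ to $3$, and then stays constant. With $N$ point evaluations the exponent is always $2$.

The example in Section 5 explains the number $7/5$. A smooth density can have a double zero. Near that zero, optimization over the actions can produce a failure probability of height $r^2$ on a strip of width $r$. Failures then occur at rate $r^5$, which is comparable with the discount rate when $r=H^{-1/5}$. An averager of rank $N$ displaces the state with mean square at least of order $N^{-2/d}$. This partly fills in the zero and adds $N^{-2/d}r^3$ to the failure rate, so the loss is of order $H^2N^{-2/d}r^3=N^{-2/d}H^{7/5}$. Most of the work goes into showing that no model in the class is worse.

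The closest earlier estimates are those for discretization. Chow and Tsitsiklis [3, 4] obtain the order $H^2h$ for mesh size $h$ and Lipschitz data, with a matching lower bound for algorithms that evaluate the data at points. They reduce the horizon factor under a mixing condition. Saldi, Yüksel and Linder [14] establish the optimality of the order $N^{-1/d}$ for quantized Lipschitz models. The refined discounted bounds of Biçer, Kara and Yüksel [2] are also of first order and contain $H^2$. Santos and Vigo-Aguiar [15] prove second-order convergence of interpolation, under concavity and interiority conditions that make the value function twice differentiable. Here the value function may have kinks and the optimal policies may be discontinuous.

Concerning the horizon, Lobel and Parr [11] give the sharp value error for an arbitrary perturbation of given total variation. It is quadratic in $H$ for small perturbations, so an improvement of (1) must use more than that norm. Van Roy [17] saves a factor $H$ in state aggregation by means of invariant distributions, which depend on the model. Russo [13] does so with policy gradient methods. We keep both the algorithm and a fixed operator. Maran et al. [12] obtain higher orders in $N$ for smooth finite-horizon models, using signed convolution kernels, which are not averagers.

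Several ingredients are classical. The second-order barrier for positive operators goes back to Korovkin [9]; see Vasil'ev [18] for operators of finite rank in several variables. Lemma 3.2 is a version of this barrier. Lemma 2.1(b) rests on Glaeser's inequality [6]. The function $\omega_v$ below is the gap between a function and its quadratic inf-convolution, as used by Lasry and Lions [10]. Lemma 2.2 plays the role of the accumulated variance estimate of Azar, Munos and Kappen [1], but it is a weak $L^1$ estimate.

The contribution is thus the joint order in rank and horizon, with a lower bound valid for every averager. Section 2 describes the models. Section 3 introduces the operators and estimates the one-step perturbation. Section 4 states the main results and proves the upper bounds. Section 5 proves the lower bounds, and Section 6 discusses their scope.

## 2. The discounted criterion for smooth models

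Let $X=\mathbb R^d/\mathbb Z^d$, with Lebesgue measure. Functions on $X$ are identified with periodic functions on $\mathbb R^d$. The space of bounded Borel functions, with the supremum norm, is $M_b(X)$. We write
$$\Delta_zv(x):=v(x+z)+v(x-z)-2v(x).$$
For $s=j+\sigma$, with $j\in\mathbb N_0$ and $0<\sigma\le1$, the norm $\|\cdot\|_{C^s}$ is the maximum of the supremum norms of the derivatives of order at most $j$ and the $\sigma$-Hölder constants of those of order $j$.

Fix $s>0$, $K\ge1$ and a discount factor $\alpha\in[1/2,1)$, and put
$$\varepsilon:=1-\alpha,\qquad H:=1/\varepsilon,\qquad \beta:=\min\{s,3\},\qquad\gamma:=1+\frac2{2+\beta}.$$
The letters $c,C$ denote positive constants that depend only on $d,s,K$ and may change from line to line.

Let $\mathcal M(s,K)$ be the class of Markov control models $(X,\mathcal A,R,Q)$ satisfying the following two assumptions.

**Assumption 1.** The action space $\mathcal A$ is a compact metric space, and every action is admissible at every state. The reward $R:X\times\mathcal A\to[0,1]$ is continuous, and $Q(dy|x,a)=q(y|x,a)\,dy$ with $q$ jointly continuous.

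**Assumption 2.** For all $x\in X$, $a\in\mathcal A$, $z\in\mathbb R^d$ and Borel sets $B\subset X$:

(a) $\|\Delta_zR(\cdot,a)\|_\infty\le K|z|^2$ and $\|\Delta_zQ(B|\cdot,a)\|_\infty\le K|z|^2$;

(b) $\|q(\cdot|x,a)\|_{C^s}\le K$.

Set $Qv(x,a):=\int v(y)Q(dy|x,a)$ and $Tv(x):=\max_a[R(x,a)+\alpha Qv(x,a)]$. For a stationary policy $f$, let $R_f$ and $Q_f$ be the reward and transition law under $f$, and let $V_f:=\sum_{t\ge0}\alpha^tQ_f^tR_f$. The policy is *$v$-greedy* if $Tv=R_f+\alpha Q_fv$.

We use the following standard consequences of Assumption 1 (Hernández-Lerma [8]). The operator $T$ is an $\alpha$-contraction on $M_b(X)$ and its range consists of continuous functions. Greedy policies exist. The fixed point of $T$ is the optimal value function $V^*$, and $V^*=\max_fV_f$.

A continuous function $v$ is called *semiconvex* if $\Delta_zv\ge-K|z|^2$ for all $z$, that is, if $v+K|\cdot|^2/2$ is convex. The constant is always $K$.

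**Lemma 2.1.** *For every model in $\mathcal M(s,K)$:*

*(a) if $0\le W\le H$, then $\varepsilon TW$ is semiconvex and takes values in $[0,1]$;*

*(b) if $\|v\|_\infty\le1$, then*
$$|Qv(x+z,a)-Qv(x,a)|\le Q|v|^{3/2}(x,a)+4K|z|^2 .$$

*Proof of Lemma 2.1.* (a) For $0\le v\le1$ we have $Qv=\int_0^1Q(\{v>t\}|\cdot)\,dt$. Hence each function $\varepsilon R(\cdot,a)+\alpha Q(\varepsilon W)(\cdot,a)$ is semiconvex with values in $[0,1]$, and so is their maximum.

(b) Let $g=Q(B|\cdot,a)$. Both $g$ and $-g$ are semiconvex, so $g$ is differentiable and
$$|g(x+z)-g(x)-\nabla g(x)\cdot z|\le K|z|^2/2 .$$
For $0<\theta\le1$, the inequalities $g(x\pm z/\theta)\ge0$ give $|\nabla g(x)\cdot z|\le\theta g(x)+K|z|^2/(2\theta)$. Thus
$$|g(x+z)-g(x)|\le\theta g(x)+K|z|^2/\theta .$$
Apply this to $B=\{v>t\}$ and $B=\{v<-t\}$ with $\theta=\sqrt t$, and integrate over $0<t<1$. $\square$

For a transition probability $P$ and an initial state $x_0$, the normalized occupation measure is $\mu:=\varepsilon\sum_{t\ge0}\alpha^tP^t(\cdot|x_0)$. Since $\mu P-\mu=\varepsilon(\mu P-\delta_{x_0})$,
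$$\int(Pv-v)\,d\mu\le\varepsilon\qquad\text{whenever }0\le v\le1.\tag{2}$$

**Lemma 2.2.** *Suppose that $P$ has a density bounded by $K$, and let $u:X\to[0,1]$ be measurable. There is a measurable function $\ell:X\to[0,1]$ such that, for all $x_0$ and $t>0$,*
$$\int P\big(\{|u-\ell(x)|>t\}\,\big|\,x\big)\,\mu(dx)\le\frac{8\lceil4K\rceil D}{t},\qquad D:=\varepsilon+\int|Pu-u|\,d\mu .$$

*Proof of Lemma 2.2.* Let $k=\lceil4K\rceil$ and $\theta_0=-1$. For $1\le j\le k$, let $\theta_j$ be the least $\theta$ for which $\{u\le\theta\}$ has Lebesgue measure at least $j/k$. Each set $\{\theta_{j-1}<u<\theta_j\}$ has measure at most $1/k$, and hence probability at most $1/4$ under every $P(\cdot|x)$. Let $\ell(x)$ be the first $\theta_j$ with $P(u\le\theta_j|x)\ge1/2$. Then
$$P(u\le\ell(x)|x)\ge\tfrac12,\qquad P(u\ge\ell(x)|x)\ge\tfrac14.\tag{3}$$

For real $\theta$ define
$$G_\theta:=P|u-\theta|-|Pu-\theta|=2\min\{P(u-\theta)^+,P(\theta-u)^+\}.$$
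If $\theta\in[0,1]$, then (2) and the triangle inequality give $\int G_\theta\,d\mu\le D$. Otherwise $G_\theta=0$. By (3),
$$G_{\ell(x)+t/2}(x)\ge\tfrac t4P(u>\ell(x)+t\,|x),\qquad G_{\ell(x)-t/2}(x)\ge\tfrac t4P(u<\ell(x)-t\,|x).$$
The sum of the left sides is at most $\sum_{j=1}^k(G_{\theta_j+t/2}+G_{\theta_j-t/2})(x)$. Integration gives the result. $\square$

## 3. Averagers and the one-step perturbation

**Definition 3.1.** An *averager* is an operator on $M_b(X)$ of the form $Lv(x)=\int v(y)L(dy|x)$, where $L(\cdot|\cdot)$ is a transition probability. Its *rank* is the dimension of its range. It is *nodal with $N$ nodes* if
$$Lv=\sum_{j=1}^Nv(y_j)\phi_j$$
for some points $y_j\in X$ and Borel functions $\phi_j\ge0$ with sum one.

The averagers of [19] have this form by Lemma 3.2 of that paper. The AVI algorithm is
$$W_{k+1}=TLW_k,\qquad 0\le W_0\le H,$$
and at step $k$ it returns an $LW_k$-greedy policy. The functions $LW_k$ are the iterates of $LT$, so both orders of composition considered in [19] lead to the same limiting policies. The iterates converge to the unique fixed point $W_L$ of $TL$. An *AVI policy* is an $LW_L$-greedy policy. Equivalently, it is a stationary optimal policy for the perturbed model with transition law $QL$.

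The first lemma says that an averager of small rank must displace the state. For an integer $k$ and $1\le i\le d$, put
$$S_i(k):=\int_X\int_X\sin^2\big(\pi k(y_i-x_i)\big)L(dy|x)\,dx .$$

**Lemma 3.2.** *Let $L$ have rank at most $N$, and let $j_0\ge1$ be an integer. There are $i$ and $k\in\{10j:j\in\mathbb N,\ j_0\le j\le2j_0\}$ such that*
$$S_i(k)\ge c\min\{1,k^2N^{-2/d}\},$$
*where $c$ depends only on $d$.*

*Proof of Lemma 3.2.* Let $n=\lceil(2N)^{1/d}\rceil$ and $e_l(x)=\exp(20\pi\sqrt{-1}\,l\cdot x)$ for $l\in\mathbb Z^d$. These functions are orthonormal in $L^2(X)$. The functions $Le_l$ lie in a complex subspace of dimension at most $N$. If $\Pi$ is the orthogonal projection onto it, then
$$\sum_{l\in\{1,\dots,n\}^d}\|e_l-Le_l\|_2^2\ge\sum_{l\in\{1,\dots,n\}^d}(1-\|\Pi e_l\|_2^2)\ge n^d-N\ge n^d/2.$$

Let $\psi(l)$ be the norm of $e_l(y-x)-1$ in $L^2(L(dy|x)dx)$. The function $\psi$ is even and subadditive. By Jensen's inequality $\psi(l)\ge\|e_l-Le_l\|_2$, so $\psi(l)\ge2^{-1/2}$ for some $l\in\{1,\dots,n\}^d$.

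Let $\mathbf e_i$ denote the coordinate vectors, and let $\psi^*$ be the maximum of $\psi(j\mathbf e_i)=2S_i(10j)^{1/2}$ over $i$ and $j_0\le j\le2j_0$. For $0\le j<j_0$, writing $j=(j_0+j)-j_0$ gives $\psi(j\mathbf e_i)\le2\psi^*$. Dividing each $l_i$ by $j_0$ with remainder, we obtain $2^{-1/2}\le d(n/j_0+2)\psi^*$. The claim follows. $\square$

**The Jackson averager.** For $n\ge1$, let $J_n$ be the probability density on $X$ proportional to
$$\prod_{i=1}^d\Big(\frac{\sin\pi nz_i}{\sin\pi z_i}\Big)^8 .$$
This generalized Jackson kernel (see DeVore [5]) is a trigonometric polynomial of degree $4(n-1)$ in each variable. Let $y_j$ run over the uniform grid with $8n-7$ points per coordinate, and define
$$L_nv(x):=(8n-7)^{-d}\sum_jJ_n(x-y_j)\int J_n(y_j-y)v(y)\,dy .$$
The grid average integrates exactly every trigonometric polynomial of degree at most $8n-8$ in each variable. Therefore $L_nv=J_n*J_n*v$. Thus $L_n$ is an averager of rank at most $(8n-7)^d$. It is also a soft state aggregation in the sense of Singh, Jaakkola and Jordan [16].

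Each one-dimensional factor of $J_n$ is at most $Cn(1+n|t|)^{-8}$ on $[-1/2,1/2]$. Hence there is a symmetric random vector $Z$ in $\mathbb R^d$ with
$$L_nv-v=\tfrac12E\Delta_Zv,\qquad E|Z|^p\le Cn^{-p}\quad(0\le p\le5).\tag{4}$$

For a bounded continuous function $v$ and $r>0$, define
$$\omega_v(y):=\sup_z\,[v(y)-v(y+z)-4K|z|^2]\ge0,\qquad \Phi_r[v]:=\min\Big\{1,\frac{v^2}{r^4}\Big\}+\frac{\omega_v}{r^2}.$$
The following estimate replaces the total variation norm in (1).

**Proposition 1.** *Let $m\ge0$ satisfy $\|m\|_{C^s}\le K$ on $X$, and let $v:X\to[-1,1]$ be semiconvex. If $1/n\le r\le1$, then*
$$\Big|\int m\,(L_nv-v)\Big|\le Cn^{-2}\Big(r^\beta+\int m\,\Phi_r[v]\Big).$$

Its proof uses two one-dimensional lemmas. In both, $m\ge0$ is a function on $\mathbb R$, supported in $[-1,1]$, with $\|m\|_{C^\beta}\le K'$. The constants may also depend on $K'$.

**Lemma 3.3.** *If $2<\beta\le3$ and $0<r\le1$, then, with the convention $0/0=0$,*
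$$\int\frac{(m'')^2}{m+r^2|m''|}\le Cr^{\beta-4}.$$

*Proof of Lemma 3.3.* Outside the compact set $S=\{|m''|\ge r^{\beta-2}\}$, the integrand is at most $r^{\beta-4}$.

Let $y_0\in S$, $w=|m''(y_0)|$ and $\lambda=w^{1/(\beta-2)}\ge r$. Let $I$ be the open interval with center $y_0$ and radius $(2K')^{-1/(\beta-2)}\lambda$. On $I$, the function $m''$ has constant sign and $w/2\le|m''|\le3w/2$. In particular $I\subset[-1,1]$. Since $m\ge0$,
$$m(y)\ge\tfrac w4\operatorname{dist}(y,Y)^2\qquad(y\in I).$$
Here $Y$ consists of the minimizer of $m$ on $\overline I$ if $m''>0$, and of the two endpoints of $I$ if $m''<0$. The integral over $I$ is therefore at most
$$Cw\int_{\mathbb R}\frac{dt}{t^2+r^2}\le\frac{C\lambda^{\beta-2}}r\le C|I|\,r^{\beta-4}.$$
The last step uses $\lambda\ge r$ and $\beta\le3$. A minimal finite cover of $S$ by such intervals has overlap at most two, so its total length is at most $4$. $\square$

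**Lemma 3.4.** *If $v:\mathbb R\to[-1,1]$ is semiconvex and $0<\delta\le r\le1$, then*
$$\Big|\int m\,\Delta_\delta v\Big|\le C\delta^2\Big(r^\beta+\int m\,\Phi_r[v]\Big).$$

*Proof of Lemma 3.4.* The derivative $v''$ is a locally finite signed measure, and $\Delta_\delta v(y)=\int(\delta-|t-y|)^+v''(dt)$. It is thus enough to show, for $m_\tau=m(\cdot-\tau)$ and $|\tau|\le r$, that
$$\Big|\int m_\tau\,dv''\Big|\le C\Big(r^\beta+\int m\,\Phi_r[v]\Big).\tag{5}$$

Let $\nu=|v''|+dy$. Suppose that $v$ has oscillation $o$ on an interval of radius $2\rho$, and let $I$ be the concentric closed interval of radius $\rho$. The supporting parabolas of $v$ bound its one-sided derivatives on $I$. Since also $|v''|\le v''+2K\,dy$, we have
$$\sup_I|v'|\le o/\rho+K\rho,\qquad\nu(I)\le C(o/\rho+\rho).\tag{6}$$
In particular, $\nu([-4,4])\le C$.

*Step 1: decomposition of $v$.* For $j\in\mathbb Z$, let $I_j$, $2I_j$ and $3I_j$ be the closed intervals with center $jr$ and radii $r$, $2r$ and $3r$. Let $o_j$ be the oscillation of $v$ on $2I_j$, and put $C_0=101K$. Call $j$ *low* if $|v|\le(2C_0+1)r^2$ on $2I_j$, and *high* otherwise.

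Take a smooth partition of unity $\{\chi_j\}$ with $\chi_j\ge0$ supported in $I_j$, $|\chi_j'|\le C/r$ and $|\chi_j''|\le C/r^2$. Set
$$v_1=v\sum_{j\text{ low}}\chi_j,\qquad v_2=v-v_1 .$$
If $j$ is low, then $|v|\le Cr^2$ and, by (6), $|v'|\le Cr$ on $I_j$. The product rule gives
$$|v_1|\le\min\{|v|,Cr^2\},\qquad|v_1''|+|v_2''|\le C\nu .\tag{7}$$
Moreover, $v_2$ is supported in the union of the intervals $I_j$ with $j$ high.

*Step 2: the high part.* We claim that for each high $j$ there is a set $E_j\subset3I_j$ of measure at least $r$ such that
$$\Phi_r[v]\ge c\,(1+o_j/r^2)\quad\text{on }E_j.\tag{8}$$
If $o_j<2C_0r^2$, then $|v|\ge r^2$ on $2I_j$, and we take $E_j=I_j$.

Otherwise, let $y_0$ maximize $v$ on $2I_j$, and take
$$E_j=\{y:|y-y_0|\le r,\ v(y)\ge v(y_0)-Kr^2/2\}.$$
By semiconvexity, for each $t\in[0,r]$ at least one of the points $y_0\pm t$ lies in $E_j$. Hence $|E_j|\ge r$. Every $y\in E_j$ is within $5r$ of a minimizer of $v$ on $2I_j$, so $\omega_v(y)\ge o_j-C_0r^2\ge o_j/2$. This proves (8).

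Next, every polynomial $p$ of degree at most two satisfies
$$\sup_{3I_j}|p|\le Cr^{-1}\int_{E_j}|p| .$$
Indeed, $|p|\le2r^{-1}\int_{E_j}|p|$ on a subset of $E_j$ of measure at least $r/2$. That subset contains three points at mutual distances at least $r/10$, and Lagrange's formula applies. The Taylor polynomial of $m$ of degree $\lceil\beta\rceil-1$ at $jr$ is within $Cr^\beta$ of $m$ on $3I_j$. Consequently,
$$\sup_{I_j}m_\tau\le\sup_{3I_j}m\le Cr^\beta+Cr^{-1}\int_{E_j}m .$$

Multiply by $\nu(I_j)$ and sum over the high $j$ for which $I_j$ meets $[-2,2]$. The intervals $3I_j$ have bounded overlap, so (6)–(8) yield
$$\Big|\int m_\tau\,dv_2''\Big|\le Cr^\beta\nu([-4,4])+C\sum_{j\text{ high}}\Big(1+\frac{o_j}{r^2}\Big)\int_{E_j}m\le Cr^\beta+C\int m\,\Phi_r[v].$$

*Step 3: the low part.* Suppose first that $\beta\le2$. Convolving $m$ with a smooth even mollifier supported in $[-r,r]$ gives a function $\widetilde m$ with $|m-\widetilde m|\le Cr^\beta$ and $|\widetilde m''|\le Cr^{\beta-2}$. By (7),
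$$\Big|\int m_\tau\,dv_1''\Big|\le Cr^\beta\nu([-3,3])+\int|\widetilde m_\tau''|\,|v_1|\le Cr^\beta .$$

Now suppose that $\beta>2$. Integration by parts and $|m_\tau''-m''|\le Cr^{\beta-2}$ give
$$\Big|\int m_\tau\,dv_1''\Big|\le Cr^\beta+\int|m''|\,|v_1| .$$
Pointwise,
$$|m''|\,|v_1|\le m\,\frac{v_1^2}{r^4}+Cr^4\frac{(m'')^2}{m+r^2|m''|}.$$
Where $m\ge r^2|m''|$, this follows from the inequality of arithmetic and geometric means. Elsewhere it follows from $|v_1|\le Cr^2$. By (7), $v_1^2/r^4\le C\Phi_r[v]$. Lemma 3.3 now completes the proof of (5). $\square$

*Proof of Proposition 1.* Write $z=\delta\theta$ with $|\theta|=1$, and first let $0<\delta\le r$. Fix a smooth probability density $\zeta$ supported in $[-1,1]$. For each $y\in X$, apply Lemma 3.4 to the functions $t\mapsto\zeta(t)m(y+t\theta)$ and $t\mapsto v(y+t\theta)$. Restriction to a line does not increase $\omega_v$. Integrating over $y$ and using translation invariance, we obtain the inequality of Lemma 3.4 on $X$, with $\Delta_z$ in place of $\Delta_\delta$.

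If $r<\delta\le1$, use that inequality with $r$ replaced by $\delta$, and note that $\Phi_\delta[v]\le\Phi_r[v]$. If $\delta>1$, use $|\Delta_zv|\le4$. In all cases,
$$\Big|\int m\,\Delta_zv\Big|\le C|z|^2\Big(r^\beta+|z|^\beta+\int m\,\Phi_r[v]\Big).$$
The result follows from (4), because $2+\beta\le5$ and $1/n\le r$. $\square$

## 4. Sharp bounds for the approximate value iteration algorithm

The first theorem gives finite-time performance bounds, and the second shows that their approximation terms have the best possible order.

**Theorem 4.1.** *Consider a model in $\mathcal M(s,K)$. Let $N,k\ge1$, and let $f$ be an $LW_k$-greedy policy.*

*(a) If $L=L_n$ with $n=\lfloor(N^{1/d}+7)/8\rfloor$, then $L$ has rank at most $N$ and*
$$\max\{2\|V^*-W_k\|_\infty,\|V^*-V_f\|_\infty\}\le4H\|W_{k+1}-W_k\|_\infty+CN^{-2/d}H^\gamma .$$

*(b) If $L$ is multilinear interpolation on the uniform grid with $n=\lfloor N^{1/d}\rfloor$ points per coordinate, then the same inequality holds with $H^2$ in place of $H^\gamma$.*

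**Theorem 4.2.** *There are constants $K_0$ and $c>0$, depending only on $d$ and $s$, with the following properties for all $N\ge1$ and $\alpha\in[1/2,1)$.*

*(a) For every averager $L$ of rank at most $N$, there is a model in $\mathcal M(s,K_0)$ in which every AVI policy $f$ satisfies*
$$\min\{\|V^*-W_L\|_\infty,\|V^*-V_f\|_\infty\}\ge c\min\{H,N^{-2/d}H^\gamma\}.$$

*(b) If $L$ is nodal with $N$ nodes, then the same statement holds with $H^2$ in place of $H^\gamma$.*

*In (a) with $s\ge3$, and in (b), the functions $R$ and $q$ can be taken infinitely differentiable in $(x,y)$, with each derivative bounded in terms of its order and $d$ only.*

Define the *worst-case loss* of $L$ as the supremum of $\|V^*-V_f\|_\infty$ over all models in $\mathcal M(s,K)$ and their AVI policies. Let $\mathcal E_N$ be its infimum over averagers of rank at most $N$. Let $\mathcal E_N^{\rm nod}$ be its infimum over nodal averagers with $N$ nodes. Taking $W_0=W_L$ in Theorem 4.1, and noting that no loss exceeds $H$, we obtain the following.

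**Corollary 1.** *If $K\ge K_0$, then, uniformly in $N\ge1$ and $\alpha\in[1/2,1)$,*
$$\mathcal E_N\asymp\min\{H,N^{-2/d}H^\gamma\},\qquad\mathcal E_N^{\rm nod}\asymp\min\{H,N^{-2/d}H^2\}.$$

For example, let $s\ge3$ and let $\delta$ be sufficiently small. A loss of at most $\delta H$ can be guaranteed with rank of order $H^{d/5}\delta^{-d/2}$, and not with a smaller order. The corresponding number of nodes has order $H^{d/2}\delta^{-d/2}$.

**Remark 1.** The averager in Corollary 1 may depend on $N,\alpha,s,K$, but not on the model. Without this restriction the problem is trivial. Two nodes, placed at a maximizer and a minimizer of $V^*$, suffice to arrange $LV^*=V^*$.

*Proof of Theorem 4.1.* Put $u=\varepsilon W_k$, $u'=\varepsilon W_{k+1}$ and $\vartheta=\|u'-u\|_\infty$. By Lemma 2.1(a), $u$ is semiconvex with values in $[0,1]$.

*Step 1: reduction to an averaged error.* Let $f$ be an arbitrary stationary policy, $P=Q_f$, and $\mu$ the occupation measure from an arbitrary state $x_0$. Define
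$$g:=u'-\varepsilon R_f-\alpha PLu\ge0,\qquad e:=P(Lu-u),\qquad\Gamma:=\int g\,d\mu .$$
Thus $\Gamma=0$ if $f$ is $LW_k$-greedy. We have
$$u-\varepsilon R_f-\alpha Pu=g+\alpha e+u-u',\tag{9}$$
and therefore
$$u(x_0)-\varepsilon V_f(x_0)=H\int(g+\alpha e+u-u')\,d\mu .\tag{10}$$

Suppose that a number $\eta$ satisfies, for all $f$ and $x_0$,
$$\int|e|\,d\mu\le2\eta\varepsilon+\Gamma+\vartheta .\tag{11}$$
Put $\rho=2\eta H+2H\|W_{k+1}-W_k\|_\infty$. Then (10) gives $V_f\le W_k+\rho$ for every $f$, and $V_f\ge W_k-\rho$ for greedy $f$. For greedy $f$ it follows that
$$W_k-\rho\le V_f\le V^*\le W_k+\rho .$$
In both parts of the theorem $n\ge N^{1/d}/16$. It therefore suffices to prove (11) with $\eta=Cn^{-2}H^{\gamma-1}$ in (a), and with $\eta=Cn^{-2}H$ in (b). We may assume $\eta\le1/2$, since otherwise the asserted bounds follow from $0\le V_f,V^*,W_k\le H$.

*Step 2: the one-step error in (a).* Let $r=\varepsilon^{1/(\beta+2)}$ and $\eta=C_1(nr)^{-2}=C_1n^{-2}H^{\gamma-1}$, where $C_1\ge1$ will be fixed in Step 3. As $\eta\le1/2$, we have $1/n\le r$. Let $\ell$ be given by Lemma 2.2. With the constant of Proposition 1, set
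$$B(x):=Cn^{-2}\Big(r^\beta+\int\Phi_r[u-\ell(x)](y)\,P(dy|x)\Big),\qquad\overline B:=\int B\,d\mu<\infty .$$
Since $L$ preserves constants, Proposition 1 gives $|e|\le B$.

We need a second application of the proposition. The function $\psi(t)=(|t|^{3/2}+2t)/4$ is convex, nondecreasing and $1$-Lipschitz on $[-1,1]$, and $\psi(0)=0$. Hence, for semiconvex $v$ with $|v|\le1$, the function $\psi(v)$ is semiconvex and $\Phi_r[\psi(v)]\le\Phi_r[v]$. Taking $v=u-\ell(x)$ and writing $|t|^{3/2}=4\psi(t)-2t$, we get
$$P|Lu-\ell(x)|^{3/2}(x)\le PL|u-\ell(x)|^{3/2}(x)\le P|u-\ell(x)|^{3/2}(x)+6B(x).\tag{12}$$
The first inequality is Jensen's. Here and below, $\ell(x)$ is held fixed under $P$ and $L$.

*Step 3: closing the estimate in (a).* By (9), $|Pu-u|\le\varepsilon+g+B+\vartheta$. The number $D$ of Lemma 2.2 thus satisfies
$$D\le2\varepsilon+\Gamma+\overline B+\vartheta .$$
Integrating the tail bound of that lemma against $2t\,r^{-4}dt$ on $(0,r^2)$, and against $\frac32t^{1/2}dt$ on $(0,1)$, gives
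$$\iint\min\Big\{1,\frac{(u(y)-\ell(x))^2}{r^4}\Big\}P(dy|x)\mu(dx)\le\frac{CD}{r^2},\qquad\int P|u-\ell(x)|^{3/2}(x)\,\mu(dx)\le CD.\tag{13}$$

It remains to control $\omega_u$. Use the action $a=f(x)$ at the state $x+z$, and apply Lemma 2.1(b) to $Lu-\ell(x)$. This gives
$$\begin{aligned}u(x+z)&\ge\varepsilon R(x+z,a)+\alpha QLu(x+z,a)-\vartheta\\&\ge u(x)-g(x)-2\vartheta-\varepsilon-P|Lu-\ell(x)|^{3/2}(x)-4K|z|^2 .\end{aligned}$$
Hence $\omega_u(x)\le g(x)+2\vartheta+\varepsilon+P|Lu-\ell(x)|^{3/2}(x)$. Since $0\le\omega_u\le1$, it follows from (2), (12) and (13) that
$$\int P\omega_u\,d\mu\le\varepsilon+\int\omega_u\,d\mu\le C(\varepsilon+\Gamma+\vartheta+\overline B).$$

Insert this bound and (13) into the definition of $\overline B$. Since $r^\beta=\varepsilon/r^2$, we obtain
$$\overline B\le C_1(nr)^{-2}(\varepsilon+\Gamma+\vartheta+\overline B)$$
with a constant $C_1\ge1$ that depends only on $d,s,K$. This fixes $C_1$. Because $\eta\le1/2$, the last term can be absorbed, and $\overline B\le2\eta\varepsilon+\Gamma+\vartheta$. This proves (11).

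*Step 4: part (b).* A semiconvex function $w$ on the circle has $w''\ge-K\,dy$, and $w''$ has total mass zero. So $|w''|$ has total mass at most $2K$. On each cell, the $L^1$ error of linear interpolation is at most $n^{-2}/8$ times the $|w''|$-measure of the open cell. The total $L^1$ error is thus at most $Kn^{-2}/4$.

Let $\Lambda_i$ denote interpolation in the $i$-th coordinate. Then
$$Lu-u=\sum_{i=1}^d(\Lambda_i-\mathrm{Id})\Lambda_{i+1}\cdots\Lambda_du,$$
and $\Lambda_{i+1}\cdots\Lambda_du$ is semiconvex in the $i$-th coordinate. Hence $|e|\le K\|Lu-u\|_{L^1}\le dK^2n^{-2}/4$. This is (11) with $\eta=Cn^{-2}H$. $\square$

## 5. A machine with a restricted set of adjustments

This section proves Theorem 4.2. Constants now depend only on $d$ and $s$.

Consider a machine that is either working or broken. The controller selects an adjustment $a$ from a nonempty closed set $A\subset X$. The failure probability grows with the mismatch $\varrho(x-a)$, where
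$$\varrho(z):=\frac1{2d}\sum_{i=1}^d\sin^2\pi z_i\in[0,1/2].$$
The controller may also overload the machine ($b=1$), which earns a bonus and adds to the risk.

Let $\chi:X\to[0,1]$ be smooth. Let $m_0,m_1$ be smooth probability densities, with $\chi=0$ on the support of $m_0$ and $\chi=1$ on the support of $m_1$. For $\kappa\in[0,1]$, take $\mathcal A=A\times\{0,1\}$ and
$$\begin{aligned}R(x,a,b)&=\tfrac12\chi(x)(1+b\kappa),\\q(y|x,a,b)&=m_0(y)+\chi(x)\big(1-\varrho(x-a)-b\varepsilon/2\big)\big(m_1(y)-m_0(y)\big).\end{aligned}$$
This model satisfies Assumption 1. It satisfies Assumption 2 with a constant that depends only on $d$, $\|\chi\|_{C^2}$ and the $C^s$ norms of $m_0$ and $m_1$.

Put
$$p(x):=\min_{a\in A}\varrho(x-a),\qquad F:=1-\chi(1-p)\ge p,$$
$$\overline p:=\int m_1F=\int m_1p,\qquad\widehat p:=\int m_1\,LF .$$
The numbers $\overline p$ and $\widehat p$ are the least failure rates in the original and in the perturbed model. The next lemma turns their difference into a loss. The perturbed model undervalues a working machine, and so the algorithm overloads it.

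**Lemma 5.1.** *If $\overline p\le\varepsilon$ and $\widehat p>\overline p$, then $\kappa$ can be chosen so that every AVI policy $f$ satisfies*
$$\min\{\|V^*-W_L\|_\infty,\|V^*-V_f\|_\infty\}\ge10^{-3}H\min\{1,H(\widehat p-\overline p)\}.$$

*Proof of Lemma 5.1.* With $\tau(v):=\int(m_1-m_0)v$, we have
$$(\varepsilon R+\alpha Qv)(x,a,b)=\alpha\int m_0v+\chi(x)\Big[\frac\varepsilon2+\alpha(1-\varrho(x-a))\tau(v)+\frac{b\varepsilon}2(\kappa-\alpha\tau(v))\Big].\tag{14}$$
Define
$$\overline\tau=\frac\varepsilon{2(\varepsilon+\alpha\overline p)},\qquad\widehat\tau=\frac\varepsilon{2(\varepsilon+\alpha\widehat p)},\qquad\lambda=\overline\tau-\widehat\tau,\qquad\kappa=\frac\alpha2(\overline\tau+\widehat\tau).$$
Since $\alpha\ge1/2$ and $\overline p\le\varepsilon$,
$$\lambda\ge\frac{\widehat p-\overline p}{8(2\varepsilon+\widehat p-\overline p)}\ge\frac1{24}\min\{1,H(\widehat p-\overline p)\}.\tag{15}$$
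The function $v^*=\chi[\varepsilon/2+\alpha(1-p)\overline\tau]$ has $\int m_0v^*=0$ and $\tau(v^*)=\overline\tau>\kappa/\alpha$. By (14) it solves the normalized optimality equation, so $v^*=\varepsilon V^*$.

Let $u=\varepsilon W_L$ and $\tau=\tau(Lu)$. We claim that $\alpha\tau<\kappa$. Otherwise $\tau>0$, and (14) shows that $u$ differs by a constant from
$$w=\chi[\varepsilon/2+\alpha(1-p)\tau],\qquad\text{where}\quad0\le w\le\varepsilon/2+\alpha(1-F)\tau .$$
Then $\tau=\tau(Lw)\le\int m_1Lw\le\varepsilon/2+\alpha(1-\widehat p)\tau$. This says that $\tau\le\widehat\tau<\kappa/\alpha$, a contradiction. Consequently, every AVI policy $f$ uses $b=1$ wherever $\chi>0$.

In the original model the set $\{\chi=0\}$ is absorbing and yields no reward. Therefore $\tau_f:=\tau(\varepsilon V_f)=\varepsilon\int m_1V_f\ge0$, and (14) gives
$$\tau_f\le\frac\varepsilon2+\alpha(1-\overline p)\tau_f+\frac\varepsilon2(\kappa-\alpha\tau_f).$$
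Subtract this from $\overline\tau=\varepsilon/2+\alpha(1-\overline p)\overline\tau$, and use $\kappa=\alpha\overline\tau-\alpha\lambda/2$. The result is
$$(\overline\tau-\tau_f)(\varepsilon+\alpha\overline p+\alpha\varepsilon/2)\ge\alpha\varepsilon\lambda/4 .$$
Hence $\varepsilon\|V^*-V_f\|_\infty\ge\overline\tau-\tau_f\ge\lambda/20$.

Finally, take points $x,x'$ with $\chi(x)=1$ and $\chi(x')=0$, and write $f(x)=(a,1)$. By (14),
$$(v^*-u)(x)-(v^*-u)(x')\ge\alpha(1-\varrho(x-a))(\overline\tau-\tau)-\frac\varepsilon2(\kappa-\alpha\tau)\ge\frac\alpha4(\overline\tau-\tau)\ge\frac\lambda{16}.$$
Thus $\varepsilon\|V^*-W_L\|_\infty\ge\lambda/32$. Both assertions now follow from (15). $\square$

Fix the following smooth functions on the circle, represented by $[-1/2,1/2]$:

- a function $0\le\chi_0\le1$, equal to $1$ for $|t|\le0.2$ and to $0$ for $|t|\ge0.21$;
- a probability density $\varphi_0$ supported in $[0.3,0.4]$;
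- an even probability density $\varphi_1$ supported in $\{0.19\le|t|\le0.2\}$;
- the convolution $\zeta$ of the uniform density on $[-0.05,0.05]$ with a smooth probability density supported in that interval.

Thus $\zeta$ is supported in $[-0.1,0.1]$, and
$$\int\zeta w=\int_0^1w\qquad\text{for every continuous $w$ with period }1/10.\tag{16}$$

*Proof of Theorem 4.2(a).* Let $r=\varepsilon^{1/(\beta+2)}/400$. Put $j_0=\lceil\varepsilon^{-1/(\beta+2)}\rceil$ if $s<3$, and $j_0=1$ if $s\ge3$. Take $i$ and $k$ from Lemma 3.2. In both cases,
$$kr\le1/10,\qquad40^{-3}\le(kr)^{3-\beta}\le1.\tag{17}$$

Set $\sigma=k^{-\beta}/2$ and
$$m(t):=(1-\sigma)\varphi_1(t)+\sigma\zeta(t)(1-\cos2\pi kt).$$
By (16), $m$ is a probability density. If $s<3$, the factor $k^{-s}$ makes its $C^s$ norm bounded independently of $k$. If $s\ge3$, then $k\in\{10,20\}$, so $m$ is one of two fixed smooth functions.

Let $U$ be the union of the disjoint intervals $(j/k-r,j/k+r)$ over the integers $j$ with $|j/k|\le0.15$. For a shift $\xi\in[0,1)$, consider the model with
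$$\chi(x)=\chi_0(x_i-\xi),\quad m_0(y)=\varphi_0(y_i-\xi),\quad m_1(y)=m(y_i-\xi),\quad A=\{a:a_i-\xi\notin U\}.$$
These models belong to $\mathcal M(s,K_0)$ for a suitable $K_0$, and they have the stated regularity when $s\ge3$. Moreover, $p(x)=p_0(x_i-\xi)$, where
$$p_0(t)=\sum_{|j/k|\le0.15}h(t-j/k),\qquad h(t):=\frac1{2d}\sin^2\big(\pi(r-|t|)^+\big).$$
The function $p_0$ vanishes on the support of $\varphi_1$. On $[-0.12,0.12]$ it agrees with the $1/k$-periodic sum over all $j$. By (16) and (17), for every $\xi$,
$$\overline p=\sigma k\int_{-r}^r(1-\cos2\pi kt)h(t)\,dt\le\pi^4(kr)^{3-\beta}r^{\beta+2}\le\varepsilon/4 .$$

Put $F_0=1-\chi_0(1-p_0)$ and $G(z)=\int m(t)F_0(t+z)\,dt$. We claim that every displacement $z$ satisfies
$$G(z)\ge\overline p+c\,k^{1-\beta}r^3\sin^2\pi kz .\tag{18}$$
If $|z|\le0.02$, then $F_0\ge p_0$, (16) and the evenness of $h$ give
$$\begin{aligned}G(z)&\ge\sigma k\int_{-r}^r\big(1-\cos2\pi k(t-z)\big)h(t)\,dt\\&=\overline p+\sigma k(1-\cos2\pi kz)\int_{-r}^rh(t)\cos2\pi kt\,dt .\end{aligned}$$
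The last integral is at least $cr^3$, because $kr\le1/10$.

If $0.02\le|z|\le1/2$, the displacement moves half of the mass of $\varphi_1$ into the set $\{\chi_0=0\}$, where $F_0=1$. Thus $G(z)\ge1/4\ge\overline p+1/8$. Since $k^{1-\beta}r^3\le1$, this proves (18).

Now average the perturbed failure rate over the shift. By Fubini's theorem and (18),
$$\int_0^1\widehat p(\xi)\,d\xi=\int_X\int_XG(y_i-x_i)L(dy|x)\,dx\ge\overline p+c\,k^{1-\beta}r^3S_i(k).$$
By Lemma 3.2 and (17), some $\xi$ therefore satisfies
$$\widehat p-\overline p\ge c\,(kr)^{3-\beta}r^{\beta+2}\min\{(kr)^{-2},r^{-2}N^{-2/d}\}\ge c\,\varepsilon\min\{1,N^{-2/d}H^{\gamma-1}\}.$$
Lemma 5.1 completes the proof. $\square$

*Proof of Theorem 4.2(b).* Take $\chi(x)=\chi_0(x_1)$, $m_0(y)=\varphi_0(y_1)$ and $m_1(y)=\varphi_1(y_1)$, where the subscript denotes the first coordinate. These functions are fixed and smooth. Divide $X$ into $n^d$ cubes of side $1/n$, using a grid shifted by $\xi\in X$. Let $A$ be the complement of the union of those open cubes that contain a node.

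The set $A$ contains all faces of the cubes, so $p\le2n^{-2}$. Also, $p$ vanishes outside a set of measure at most $Nn^{-d}$. Hence, for every $\xi$,
$$\overline p\le2\|\varphi_1\|_\infty Nn^{-d-2}.$$

Let $\xi$ be uniformly distributed. With probability $2^{-d}$, a given node lies in the concentric cube of half the side length within its cell. It is then at distance at least $1/(4n)$ from $A$. Since $\sin^2\pi t\ge4t^2$ for $|t|\le1/2$, at such a node we have $F\ge p\ge1/(8dn^2)$.

The number $\widehat p$ is an average of the values of $F$ at the nodes, with weights $\int m_1\phi_j$ that do not depend on $\xi$. Thus some $\xi$ gives
$$\widehat p\ge c_1n^{-2},\qquad c_1:=2^{-d}/(8d).$$

Choose $n=\lceil C_2\max\{N^{1/d},H^{1/2}\}\rceil$, where $C_2\ge1$ satisfies $2\|\varphi_1\|_\infty C_2^{-d}\le c_1/2$. Then $\overline p\le c_1n^{-2}/2\le\varepsilon$ and
$$\widehat p-\overline p\ge c_1n^{-2}/2\ge c\min\{\varepsilon,N^{-2/d}\}.$$
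Lemma 5.1 gives the result. $\square$

## 6. Concluding remarks

For the classes $\mathcal M(s,K)$ with $K\ge K_0$, Corollary 1 settles how far the perturbation bound (1) can be improved by a better analysis or a better averager. The order $N^{-2/d}$ cannot be improved. The horizon factor can be reduced to $H^\gamma$, but only by averagers that do more than evaluate the function at $N$ points.

The rank measures the size of the representation, and not the cost of computing it. The Jackson averager requires integrals of the iterates. If these are replaced by fixed positive quadrature rules that preserve constants, then Theorem 4.2(b) applies to the total number of quadrature points.

Two cases are not treated. The lower bounds use a continuum of actions, and a fixed finite action set may allow a smaller horizon exponent. The upper bounds use a state space without boundary and transition laws without atoms, so they do not cover the inventory system of [19].
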